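# Exact Resampling under Covariate Shift without Knowing the Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance estimation serves to make training data behave like test data, and its error is passed on to whatever analysis follows. We show that this error can be removed entirely. Suppose that training and test inputs can be drawn sequentially from a compact domain, and that the log-importance lies, up to a constant, in a known compact class of continuous functions. We select $m$ training examples whose joint law is *exactly* that of $m$ independent test examples, for every training distribution.

Suppose further that $b$-dimensional linear models approximate the class uniformly at rate $b^{-\beta}$ with $\beta>1$, and that the training distribution has full support. Then the numbers of training and test inputs read per selected example converge in probability to the maximum of the importance and to one. Both constants are optimal, and the first is the cost of rejection sampling with known importance. For Hölder classes of order $s$ in $d$ dimensions, this is possible if and only if $s>d$. For $s\le d$ and training densities bounded above and below, the optimal cost is $m^{d/s}$ up to logarithmic factors. For general symmetric convex classes, the worst-case cost is polynomial if and only if a leave-one-out interpolation number is polynomial. The upper bounds concern sample counts with high probability, not running time.

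**Keywords:** importance sampling, covariate shift, rejection sampling, perfect simulation, star number

## 1. Introduction

The ratio $w=dQ/dP$ of a test input distribution $Q$ to a training input distribution $P$ is known as the *importance*. Under *covariate shift*, outputs have the same conditional law in both populations but are observed only for training inputs. The importance is then wanted mainly for two kinds of task.

> **Learning:** A predictor has to be fitted and tuned for $Q$. Most learning guarantees assume independent labeled examples from $Q$.
>
> **Inference:** An error estimate, a test or a prediction set has to be valid under $Q$. Binomial intervals, permutation tests and conformal prediction are valid in finite samples when such examples are available.

If $w$ is known and bounded, rejection sampling serves both tasks at once (von Neumann, 1951; Zadrozny, 2004). Keeping each training example with probability $w(x)/\|w\|_\infty$ yields independent labeled examples from the test population, at an average cost of $\|w\|_\infty$ training examples each.

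In practice $w$ is unknown. Kanamori et al. (2009) proposed *least-squares importance fitting* (LSIF), which estimates $w$ without estimating either density, and they raised the question of non-parametric convergence. Non-parametric rates for direct estimators have since been established (Nguyen et al., 2010; Kanamori et al., 2012; Holzmann and Meister, 2026). However, rejection sampling with an estimate $\widehat w$ produces examples from a law proportional to $\widehat wP$. A better estimator reduces the resulting error, but the finite-sample guarantees above are still lost. This paper asks whether they can be recovered exactly, and at what cost.

Our approach has two parts. First, we show that an exact procedure can be built from any procedure that may abort and never gives an outcome *more* than its correct probability. Second, we construct such a procedure by exchanging test inputs for training inputs through a noisy running total of features. The exchange preserves the distribution without using the unknown parameter.

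We assume throughout that the domain is compact and that $\log w$ lies, up to a constant, in a known compact class $\mathcal F$ of continuous functions. Our contributions are as follows.

1. Exact selection is possible for every such class and every training distribution (Theorem 1).
2. For symmetric convex $\mathcal F$, its worst-case cost is polynomial if and only if the *star number* of $\mathcal F$ is polynomial (Theorem 3).
3. If $b$-dimensional linear models approximate $\mathcal F$ uniformly at rate $b^{-\beta}$ with $\beta>1$, and $P$ has full support, then $(1+o_p(1))\|w\|_\infty m$ training inputs and $(1+o_p(1))m$ test inputs yield $m$ exact examples. To first order, not knowing the importance costs no training data (Theorem 5).
4. For Hölder classes this holds exactly when $s>d$. For $s\le d$ and training densities bounded above and below, the optimal cost is $m^{d/s}$ up to logarithms (Theorem 6).

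The procedures decide how many inputs to read. With small probability they enter a very slow fallback stage, and we give no upper bound on expected cost or running time.

Section 2 formulates the problem and gives the general theory. Section 3 presents the exchange algorithm and the smoothness threshold. Section 4 gives examples, Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2. Exact Selection

In this section we define exact selection, prove that it is possible, and determine when its cost is polynomial.

### 2.1 Formulation and Notation

Let $\mathcal D$ be a compact metric space. Let $\mathcal F$ be a set of continuous functions on $\mathcal D$ that is compact in the supremum norm, convex, and symmetric ($\mathcal F=-\mathcal F$). Any compact class can be enlarged to one of this form by taking its closed symmetric convex hull. Fix $L\ge1$ such that $\|f\|_\infty\le L$ on $\mathcal F$.

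For a probability measure $P$, write $Pf=\int f\,dP$, and let $P_f$ have density $e^f/Pe^f$ with respect to $P$. Our model for the training and test distributions is

$$\mathcal C(\mathcal F)=\{(P,Q): P\text{ is any Borel probability measure},\ Q=P_f\text{ for some }f\in\mathcal F\}.$$

The importance $w=e^f/Pe^f$ takes values in $[1/B,B]$, where $B=e^{2L}$. Put

$$\mathcal F^+=\mathcal F+[-L,L],\qquad \mathcal G=2\mathcal F^+.$$

Then $\log w\in\mathcal F^+$, and differences of members of $\mathcal F^+$ lie in $\mathcal G$.

We have two independent i.i.d. streams,

$$x_1^{\rm tr},x_2^{\rm tr},\ldots\sim P,\qquad x_1^{\rm te},x_2^{\rm te},\ldots\sim Q.$$

A *selector* is a randomized procedure that reads these streams, stops almost surely, and returns $m$ distinct indices of training inputs it has read. Let $S$ be the tuple of selected inputs. Let $N_{\rm tr}$ and $N_{\rm te}$ be the numbers of inputs read, and put $N=\max(N_{\rm tr},N_{\rm te})$.

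A selector is *exact* on $\mathcal C\subset\mathcal C(\mathcal F)$ if

$$S\sim Q^m\quad\text{for every }(P,Q)\in\mathcal C .$$

Unless stated otherwise, $\mathcal C=\mathcal C(\mathcal F)$.

A selector never sees outputs. Under covariate shift, the outputs attached to the selected inputs are therefore conditionally independent with the correct law. An exact selector thus returns $m$ i.i.d. labeled test examples, and every guarantee for such examples applies unchanged. This concerns the completed procedure: discarding long runs would destroy exactness.

### 2.2 Completing a Partial Selector

A *partial selector* reads at most a fixed number of inputs and then either returns $m$ distinct indices or aborts. Let

$$\mu(A)=\Pr(\text{no abort},\ S\in A).$$

We call it *dominated* on $\mathcal C$ if $\mu\le Q^m$, as measures, for every $(P,Q)\in\mathcal C$. A bound $\mu\le e^\varepsilon Q^m$ is almost as good, since an independent abort with probability $1-e^{-\varepsilon}$ turns it into domination.

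Stopping an exact selector at a fixed budget gives a dominated partial selector. The converse also holds.

**Theorem 1** *Let a partial selector be dominated on $\mathcal C\subset\mathcal C(\mathcal F)$, and let $0<\varepsilon<1$. There is a selector, exact on $\mathcal C$, that with probability $1-\varepsilon$ begins by running the partial selector and stops with its result unless it aborts. In particular, exact selectors exist on $\mathcal C(\mathcal F)$ for every $m$.*

The proof is in Appendix A. The last assertion follows by completing the partial selector that always aborts.

### 2.3 When Is the Cost Polynomial?

All our lower bounds beyond the linear ones come from the following lemma. It uses the fact that an exact selector must also be correct for a perturbation of $P$ chosen *after* its output is seen.

**Lemma 2** *Let $g_1,\ldots,g_J\in\mathcal F$ take values in $[0,1]$, $Q$-almost everywhere. Suppose that a measurable map $\kappa:\mathcal D^m\to\{1,\ldots,J\}$ satisfies*

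$$\sum_{i=1}^m g_{\kappa(u)}(u_i)-2n\,Qg_{\kappa(u)}\ge t\qquad\text{for }Q^m\text{-almost every }u .$$

*If a selector is exact for the pairs $(Q,Q)$ and $(Q_{g_j},Q)$, $j\le J$, then under $(Q,Q)$,*

$$\Pr(N_{\rm tr}\le n)\le e^{-t}.$$

The test distribution is the same in all these pairs, so the bound holds even when $Q$ is known.

For $\gamma>0$, define the *star number* $\mathrm{st}(\gamma)$ as the largest $k$ for which there are $x_1,\ldots,x_k\in\mathcal D$ and $g_1,\ldots,g_k\in\mathcal F$ with

$$g_i(x_i)=\gamma,\qquad g_i(x_j)=0\quad(j\ne i).$$

On such a set, no left-out function value is determined by the others. Let $n(m,\delta)$ be the least $n$ such that some exact selector has $\Pr(N>n)\le\delta$ for every pair in $\mathcal C(\mathcal F)$.

**Theorem 3** *Let $m\ge1$ and $0<\delta\le1/4$.*

(a) *We have $n(m,\delta)\ge\mathrm{st}(4\delta)/4$.*

(b) *If $\mathrm{st}(\gamma)\le(A/\gamma)^a$ for all $\gamma\le1$, where $A\ge1$ and $a\ge0$, then*

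$$n(m,\delta)\le(CAm/\delta)^{C(a+1)^2},$$

*where $C$ depends only on $L$.*

*Consequently, $n(m,\delta)$ is polynomially bounded in $m$ and $1/\delta$ if and only if $\mathrm{st}(\gamma)$ is polynomially bounded in $1/\gamma$.*

Lemma 2 and Theorem 3 are proved in Appendix B.

## 3. Exchange Algorithm

Theorem 3 leaves a polynomial gap to the cost of rejection sampling with known importance. In this section we close that gap for classes that linear models approximate well.

### 3.1 Exchanging Test Inputs for Training Inputs

Let $E$ be a finite-dimensional normed space, and let $\psi:\mathcal D\to E$ be a measurable feature map with $\|\psi(x)\|\le\gamma$. Let $f_0\in\mathcal F^+$ be a rough estimate of $\log w$. Figure 1 describes the algorithm.

> **Input:** $f_0$, $\psi$, $\gamma$, $m$ and the two streams
> **Output:** $m$ training inputs
>
> Draw $z_0\in E$ with density proportional to $e^{-\|z\|}$.
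>
> For $j=1,\ldots,m$:
>
> 1. Read the next test input $x'$ and set $y\leftarrow z_{j-1}+\psi(x')$.
> 2. Read training inputs until one is accepted. Accept $x$ with probability
> $$\exp\big(f_0(x)-\max f_0+\|y\|-\|y-\psi(x)\|-\gamma\big).$$
> 3. Select the accepted input $x$ and set $z_j\leftarrow y-\psi(x)$.

*Figure 1: The exchange algorithm.*

For a linear functional $v$ on $E$, let $\Lambda_v$ be the law with density proportional to $\exp(\langle v,z\rangle-\|z\|)$, whenever this function is integrable.

**Lemma 4** *Suppose that the test distribution is $Q'=P_{f_0+\langle v,\psi\rangle}$ and that $z_0$ is drawn from $\Lambda_v$. Then, for every $P$,*

$$(z_m,S)\sim\Lambda_v\otimes Q'^m .$$

The steps of the algorithm do not involve $v$. The unknown parameter enters only through the ideal law of $z_0$, so an error in it is paid for once, however large $m$ is.

If $T$ is the tuple of test inputs used, we also have

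$$\sum_{x\in T}\psi(x)-\sum_{x\in S}\psi(x)=z_m-z_0 .\tag{1}$$

Thus $S$ and $T$ have nearly equal feature sums, and hence nearly equal likelihood ratios. This yields the domination required by Theorem 1.

### 3.2 Cost Analysis

We measure the accuracy of linear models by the Kolmogorov width

$$\Delta_b=\inf_{\dim V\le b}\ \sup_{f\in\mathcal F}\ \inf_{v\in V}\|f-v\|_\infty ,$$

where $V$ ranges over linear spaces of bounded Borel functions.

**Theorem 5**

(a) *Assume that $\Delta_b=O(b^{-\beta})$ for some $\beta>1$. There are selectors, one for each $m$ and all exact on $\mathcal C(\mathcal F)$, such that*

$$\frac{N_{\rm tr}}m\to\|w\|_\infty,\qquad\frac{N_{\rm te}}m\to1\qquad\text{in probability}\tag{2}$$

*for every pair in which $P$ has full support.*

(b) *For any sequence of exact selectors, any pair in which $P$ has full support, and any $0<\varepsilon<1$,*

$$\Pr\big(N_{\rm tr}\le(1-\varepsilon)\|w\|_\infty m\big)\to0 .$$

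*If $\mathcal F$ contains a non-constant function, then also $\limsup_m\Pr\big(N_{\rm te}\le(1-\varepsilon)m\big)<1$.*

Lemma 4 and Theorem 5 are proved in Appendix C. The selectors are not told $\|w\|_\infty$, and $P$ need not have a density. Only the cost statement is asymptotic. Exactness holds for each $m$.

### 3.3 The Smoothness Threshold

Let $\mathcal D=[0,1]^d$, $s>0$ and $p=\lceil s\rceil-1$. Let $\mathcal F_s$ be a Hölder ball of fixed positive radius. That is, the radius bounds all derivatives of order at most $p$, as well as the $(s-p)$-Hölder constants of those of order $p$.

Fix $\rho\ge2$. Let $\mathcal C_\rho\subset\mathcal C(\mathcal F_s)$ consist of the pairs whose training distribution has a Lebesgue density with values in $[1/\rho,\rho]$.

**Theorem 6** *There are constants $c,C>0$, depending only on $s$, $d$, $\rho$ and the radius, such that the following hold.*

(a) *If $s>d$, the conclusion of Theorem 5(a) holds for $\mathcal F_s$.*

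(b) *If a selector is exact on $\mathcal C_\rho$ and $P=Q$ is uniform, then for all $m,n\ge1$,*

$$\Pr(N_{\rm tr}\le n)\le\exp(-c\,m\,n^{-s/d}).\tag{3}$$

(c) *If $s\le d$, there are selectors exact on $\mathcal C_\rho$ such that*

$$\sup_{\mathcal C_\rho}\Pr\big(N>Cm^{d/s}(\log m)^{8+d/s}\big)\to0 .$$

The proof is in Appendix D. For $s\le d$, Eq. (3) shows that no budget proportional to $m$ is met with probability tending to one. Hence Eq. (2) is attainable if and only if $s>d$, and the condition $\beta>1$ in Theorem 5 cannot be relaxed to $\beta\ge1$. Summing the complementary probabilities over $n$ also shows that, for $s\le d$, even one exact example has infinite expected cost at the uniform pair.

## 4. Illustrative Examples

We apply the results to three models.

**Gaussian kernel model.** On $[0,1]^d$, consider the model of Kanamori et al. (2009),

$$w(x)=\sum_\ell\alpha_\ell\exp\big(-\|x-c_\ell\|^2/(2\sigma^2)\big),\qquad\alpha_\ell\ge0,\quad c_\ell\in[0,1]^d,$$

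with known $\sigma$. Because the coefficients are non-negative, $\log w(x)+\|x\|^2/(2\sigma^2)$ is, up to a constant, the cumulant generating function of a distribution on $[0,\sigma^{-2}]^d$. Its derivatives of each positive order are therefore bounded independently of the coefficients and centers.

It follows that $\log w-\log w(0)$ lies in a fixed Hölder ball of order $d+1$, and Theorem 6(a) applies. The centers, their number and the coefficients may all be unknown.

**Log-linear models.** If $\mathcal F$ lies in a space of dimension $b$, then $\Delta_b=0$ and $\mathrm{st}(\gamma)\le b$. Theorem 5 gives the optimal asymptotic cost. Theorem 3 gives a finite-sample cost that is polynomial in $b$, $m$ and $1/\delta$, uniformly over all training distributions.

**Rectified linear units.** On the unit sphere of $\mathbb R^d$, let $\mathcal F$ be the closed symmetric convex hull of the functions $(\theta^\top x-1/2)_+$ with $\|\theta\|=1$. Its Rademacher complexity is $O(n^{-1/2})$ uniformly in $d$, so LSIF estimates the importance at a dimension-free rate.

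However, there are $e^{\Omega(d)}$ unit vectors with pairwise inner products at most $1/2$, so $\mathrm{st}(1/2)\ge e^{\Omega(d)}$. Theorem 3 gives $n(1,1/8)\ge e^{\Omega(d)}$. A class can thus be easy to estimate and still make one exact example exponentially expensive.

## 5. Relation to Existing Methods

We compare our guarantees with earlier ones and identify the sources of the techniques.

### 5.1 Importance Estimation

Kernel mean matching (Huang et al., 2007), LSIF and their successors return weights. Adil and Błasiok (2025) study what such estimates imply for estimating a test mean. These results bound an error, whereas we require it to vanish. Eq. (1) resembles mean matching, but it is achieved by a random subsample whose whole distribution is controlled.

LSIF is an ingredient of Theorems 3(b) and 6(c). The latter uses a local polynomial form of it, which Holzmann and Meister (2026) showed to be minimax optimal for estimation without smoothness of the individual densities.

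### 5.2 Resampling and Inference under Shift

The closest work in purpose is that of Thams et al. (2023), who resample training data so that any existing test can be applied. Their resampling scheme uses $m=o(\sqrt n)$ of $n$ examples and retains asymptotic level when the weights are estimated well enough. They also consider rejection sampling. Block and Polyanskiy (2023) determine the cost of approximate rejection sampling with a known ratio.

Weighted conformal prediction has finite-sample validity when the importance is known (Tibshirani et al., 2019). Gibbs et al. (2025) obtain coverage simultaneously over a finite-dimensional class of shifts. These guarantees are specific to prediction sets. We know of no published method that gives exactly i.i.d. test examples for an unknown non-parametric importance.

### 5.3 Techniques

The recursion in Appendix A is the Bernoulli factory construction of Keane and O'Brien (1994), adapted to quantities that are only sequentially estimable.

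Lemma 4 is a Gibbs update with an auxiliary variable. It is related to Burke's (1956) theorem on the output of a queue and to the energy reservoir of Creutz (1983). Resampling given a perturbed statistic also underlies the method of Barber and Janson (2022). The noise density $e^{-\|z\|}$ is that of the $K$-norm mechanism in differential privacy (Hardt and Talwar, 2010).

The star number was introduced for binary classes by Hanneke and Yang (2015), and Foster et al. (2021) use a real-valued version. Aborting where consistent functions disagree follows perfect selective classification (El-Yaniv and Wiener, 2010).

## 6. Conclusions

When the log-importance lies in a known compact class and inputs arrive sequentially, covariate shift can be corrected with no error. If linear models approximate the class at a polynomial rate faster than $1/b$ and the training distribution has full support, the correction asymptotically needs no more training data than rejection sampling with known importance. For Hölder classes the threshold is $s=d$. For general symmetric convex classes, the star number decides whether the cost is polynomial.

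It remains open to find a computationally efficient fallback stage, to bound the expected cost for $s>d$, and to remove the logarithms from Theorem 6(c).

## Appendix A. Completion of a Partial Selector

We prove Theorem 1. Call a quantity $p$ *estimable* if, for every $\eta>0$, there is a procedure that uses fresh inputs, stops almost surely, and returns $\widehat p$ with $\Pr(|\widehat p-p|>\eta)\le\eta$. The quantity may depend on $(P,Q)$ and on a known argument. The procedure may depend only on that argument and on $\eta$.

**Lemma 7** *If $p$ is estimable and lies in $[a,1-a]$ for a known $a\in(0,1/8]$, then a Bernoulli$(p)$ variable can be generated exactly from an almost surely finite number of inputs.*

**Proof** Set $p_1=p$, and suppose that $p_k\in[a,1-a]$ is estimable. Estimate it with $\eta=a$, and put

$$\xi_k=1\{\widehat p_k>1/2\},\qquad q_k=\mathbb E\xi_k,\qquad p_{k+1}=(4p_k-q_k)/3 .$$

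Averaging independent copies of $\xi_k$ shows that $q_k$ is estimable. Hence so is $p_{k+1}$. There are three cases.

- If $p_k<3/8$, then $q_k\le a$, so $p_{k+1}\in[a,1/2]$.
- If $p_k>5/8$, then $q_k\ge1-a$, so $p_{k+1}\in[1/2,1-a]$.
- Otherwise $p_{k+1}\in[1/6,5/6]$.

The recursion therefore continues indefinitely. Iterating $p_k=q_k/4+3p_{k+1}/4$ gives

$$p=\sum_{k\ge1}\tfrac14(\tfrac34)^{k-1}q_k .$$

Draw $k$ with probability $\frac14(\frac34)^{k-1}$ and return a fresh copy of $\xi_k$. ∎

**The importance is estimable on the support of $P$.** For $x$ in the support, take an open ball $U$ around $x$ on which every $f\in\mathcal F$ oscillates by at most $\omega$. This is possible for any $\omega>0$ because $\mathcal F$ is equicontinuous. Then $Q(U)/P(U)$ is within a factor $e^\omega$ of $w(x)$.

The number of training inputs needed for $r$ visits to $U$ has mean $r/P(U)$ and relative variance at most $1/r$. The same holds for the test stream with $Q(U)$. By Chebyshev's inequality, the ratio of the two waiting times estimates $Q(U)/P(U)$ to any prescribed relative accuracy and confidence, with $r$ independent of $(P,Q)$. Since $w\le B$, the product $W(u)=\prod_{i=1}^m w(u_i)$ is estimable whenever all $u_i$ lie in the support.

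**The density of $\mu$ is estimable.** For a tuple $\mathbf i=(i_1,\ldots,i_m)$ of distinct indices within the budget, run the partial selector on fresh streams with $x^{\rm tr}_{i_k}$ replaced by $u_k$ for each $k$. Let $\nu_{\mathbf i}(u)$ be the probability that it returns $\mathbf i$. Then

$$\nu=\sum_{\mathbf i}\nu_{\mathbf i}$$

is a density of $\mu$ with respect to $P^m$. It is a finite sum of probabilities of events that we can simulate, so it is estimable.

**The fallback stage.** Domination gives $\nu\le W$ almost everywhere. Thus, for $P^m$-almost every $u$, the quantity

$$p(u)=\frac{W(u)-(1-\varepsilon)\nu(u)}{2B^m}$$

is estimable and lies in $[\varepsilon/(2B^{2m}),1/2]$.

The fallback stage reads $m$ fresh training inputs $u$ and accepts them with probability $p(u)$, using Lemma 7 on further inputs. It repeats until a tuple is accepted. It stops almost surely, and its output law is proportional to $Q^m-(1-\varepsilon)\mu$.

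Run the partial selector with probability $1-\varepsilon$. If it is not run, or if it aborts, use the fallback stage. The probability of doing so is $1-(1-\varepsilon)\mu(\mathcal D^m)$, which is the total mass of $Q^m-(1-\varepsilon)\mu$. The output law is therefore

$$(1-\varepsilon)\mu+\big(Q^m-(1-\varepsilon)\mu\big)=Q^m.\qquad∎$$

## Appendix B. Characterization by the Star Number

### B.1 Proof of Lemma 2

The event $A_j=\{N_{\rm tr}\le n,\ \kappa(S)=j\}$ depends on the training stream only through its first $n$ inputs. Their likelihood ratio under $Q_{g_j}$ against $Q$ is

$$\exp\Big(\sum_{i\le n}g_j(x_i^{\rm tr})-n\log Qe^{g_j}\Big).$$

Since $0\le g_j\le1$, we have $\log Qe^{g_j}\le2Qg_j$, and unselected inputs contribute non-negative terms. The ratio is thus at least $e^t$ almost surely on $A_j$. By exactness,

$$\Pr\nolimits_{(Q,Q)}(A_j)\le e^{-t}\Pr\nolimits_{(Q_{g_j},Q)}(\kappa(S)=j)=e^{-t}Q^m(\kappa=j).$$

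Summing over $j$ proves the lemma. ∎

### B.2 Proof of Theorem 3(a)

Put $\gamma=4\delta$ and $k=\mathrm{st}(\gamma)$. We may assume $k\ge1$. Take points $x_i$ and functions $g_i$ as in the definition of the star number. Let $Q$ be uniform on these points, and let $\kappa(u)$ be the index of $u_1$.

Since $Qg_i=\gamma/k$, Lemma 2 applies with $t=\gamma/2$ whenever $n\le k/4$. It gives $\Pr(N_{\rm tr}\le n)\le e^{-2\delta}<1-\delta$. ∎

### B.3 Proof of Theorem 3(b)

Constants $c,C$ in this proof depend only on $L$.

**Step 1: Adding constants.** The star number of $\mathcal G$ at scale $\gamma$ is at most $1+\mathrm{st}(\gamma/4)$. To see this, write its witnesses as $g_i=2f_i+c_i$, $i\le k$, ordered so that $|c_k|$ is largest. For $i<k$, the functions $g_i-(c_i/c_k)g_k$, with $0/0=0$, belong to $4\mathcal F$. They take the required values on the first $k-1$ points.

**Step 2: An LSIF estimate.** We use the following bound of Mendelson and Vershynin (2003, Theorem 1). For a class bounded by one, every $L^2$ covering number at radius $\xi<1$ is at most $(2/\xi)^{C\,\mathrm{fat}(c\xi)}$, where $\mathrm{fat}$ is the fat-shattering dimension.

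Suppose that $\mathcal F$ shatters $k$ points with margin $\gamma$. Half the difference of the witnesses for opposite sign patterns lies in $\mathcal F$, so every pattern is realized with margin $\gamma$ around zero. The restriction of $\mathcal F$ to these points is then a closed convex set whose support function is at least $\gamma\|\cdot\|_1$. It therefore contains $[-\gamma,\gamma]^k$. Hence $\mathrm{fat}(\gamma)\le\mathrm{st}(\gamma)$.

Let $\widehat f$ minimize the LSIF criterion

$$\widehat J(f)=\frac1{n_0}\sum_{i=1}^{n_0}\Big(\tfrac12e^{2f(x_i^{\rm tr})}-e^{f(x_i^{\rm te})}\Big)$$

over $\mathcal F^+$. Its expectation $J(f)$ equals $\frac12P(e^f-w)^2$ up to a constant. Put $g=\log w-\widehat f\in\mathcal G$.

Both terms of the criterion are bounded Lipschitz functions of the values of $f$. Symmetrization, a $\xi$-cover and the maximal inequality for a finite class give

$$\mathbb E\,Pg^2\le C\,\mathbb E\sup_{\mathcal F^+}|\widehat J-J|\le C\xi+C\sqrt{\frac{(1+\mathrm{st}(c\xi))\log(C/\xi)}{n_0}} .$$

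With $n_0=\lceil(1+\mathrm{st}(c\xi))/\xi^3\rceil$, this is at most $C\xi$.

**Step 3: A partial selector for $m=1$.** For $0<\gamma\le1$, put

$$k=\lceil(1+\mathrm{st}(\gamma/8))/\gamma\rceil,\qquad r=\frac{\gamma}{2k},\qquad\xi=\frac{c\gamma r^2}{k} .$$

Compute $\widehat f$ and read $k$ fresh training inputs $u_1,\ldots,u_k$. Call $x$ *isolated* from these points if some $g'\in\mathcal G$ has $g'(x)\ge\gamma$ and $|g'(u_j)|\le r$ for all $j$.

Select $x\sim P_{\widehat f}$ by rejection sampling on fresh training inputs. Abort if this takes more than $C/\gamma$ trials, which has probability at most $\gamma$. Also abort if $x$ is isolated.

**Step 4: Domination.** By Step 2 and Markov's inequality, with probability at least $1-\gamma$ we have $Pg^2\le r^2$ and $|g(u_j)|\le r$ for all $j$. On this event, every non-isolated $x$ satisfies $-g(x)<\gamma$. Jensen's inequality also gives $Qe^{-g}\ge e^{-Br}$. Therefore

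$$\frac{dP_{\widehat f}}{dQ}(x)=\frac{e^{-g(x)}}{Qe^{-g}}\le e^{\gamma+Br}.$$

Outside this event the ratio is at most $e^{8L}$. Hence

$$\mu\le(e^{\gamma+Br}+\gamma e^{8L})Q\le e^{C\gamma}Q .$$

**Step 5: Isolation is rare.** Among any $k+1$ points $x_i$, let $I$ index those isolated from the other $k$, with witnesses $g_i$. The matrix $G=(g_i(x_j))_{i,j\in I}$ has diagonal entries at least $\gamma$ and absolute off-diagonal row sums at most $\gamma/2$. It is therefore invertible, and each row of $G^{-1}$ has $\ell_1$-norm at most $2/\gamma$.

By convexity and symmetry, the functions $\frac\gamma2\sum_i(G^{-1})_{li}g_i$, $l\in I$, belong to $\mathcal G$. They witness a star at scale $\gamma/2$, so Step 1 gives $|I|\le1+\mathrm{st}(\gamma/8)$.

By exchangeability, a fresh point from $P$ is isolated with probability at most $\gamma$. Since $P_{\widehat f}\le e^{4L}P$, the selected point is isolated with probability at most $C\gamma$.

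**Step 6: Completion.** Theorem 1 now gives an exact selector for one example that exceeds the budget $n_0+k+C/\gamma$ with probability at most $C\gamma$. Run it $m$ times on fresh inputs with $\gamma=\delta/(Cm)$. The claimed bound follows from

$$k\le(CA/\gamma)^{a+1},\qquad1/\xi\le Ck^3/\gamma^3,\qquad n_0\le(CA/\xi)^{a+3}.\qquad∎$$

## Appendix C. Analysis of the Exchange Algorithm

### C.1 Proof of Lemma 4

Let $z\sim\Lambda_v$ and $x'\sim Q'$ be independent, and put $y=z+\psi(x')$. The joint law of $(y,x')$ is proportional to

$$e^{\langle v,y\rangle}\,e^{f_0(x')-\|y-\psi(x')\|}\,dy\,P(dx').$$

Given $y$, the law of $x'$ is thus proportional to $e^{f_0(\cdot)-\|y-\psi(\cdot)\|}P$. This is also the conditional law of the accepted training input $x$.

Hence $(y,x)$ and $(y,x')$ have the same law, and so $(y-\psi(x),x)\sim\Lambda_v\otimes Q'$. Later steps depend on the past only through the new state. Induction on $m$ completes the proof. ∎

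### C.2 Proof of Theorem 5(a)

We first fix $\gamma\in(0,1]$. For fixed $\gamma$, all $o(1)$ terms below are uniform over $\mathcal C(\mathcal F)$.

**Step 1: Features.** By the width assumption, there are nested spaces $V_0\subset V_1\subset\cdots$, containing the constants and of dimensions $b_k\le C2^k$, such that every $g\in\mathcal G$ is within $C2^{-\beta k}$ of $V_k$.

For $0<t\le\gamma$, let $\mathcal G_t=\{g\in\mathcal G:\|g\|_\infty\le t\}$. For $g\in\mathcal G_t$, let $g_k$ be a best approximation from $V_k$, and put $g_{-1}=0$. Since $0\in V_k$, the increments $v_k=g_k-g_{k-1}\in V_k$ satisfy

$$\|v_k\|_\infty\le a_k:=2\min(t,C2^{-\beta k})$$

for a sufficiently large $C$. Put $\gamma_k=\gamma/(2(k+1)^2)$. Since $\beta>1$, dominated convergence lets us fix $t$ so small that

$$\zeta:=\sum_{k\ge0}\frac{a_kb_k}{\gamma_k}\le\frac{\gamma^2}{12}.\tag{4}$$

Let $K=\lceil\log_2m\rceil$, so that $\|g-g_K\|_\infty\le Cm^{-\beta}$. Give the dual space $V_k^*$ the norm $\|\cdot\|_*$ dual to the supremum norm, and define

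$$E=\prod_{k\le K}V_k^*,\qquad\|z\|=\sum_{k\le K}\gamma_k\|z^{(k)}\|_* .$$

Let each component of $\psi(x)$ be evaluation at $x$. Then $\|\psi(x)\|\le\gamma$. With $\langle v,z\rangle=\sum_kz^{(k)}(v_k)$, we have

$$\langle v,\psi(x)\rangle=g_K(x),\qquad|\langle v,z\rangle|\le R(z):=\sum_{k\le K}a_k\|z^{(k)}\|_* .\tag{5}$$

**Step 2: The pilot estimate.** Cover $\mathcal D$ by finitely many open balls $U_j$ on which every $f\in\mathcal F$ oscillates by at most $t/4$. Put $\eta=\gamma e^{-4L\gamma/t}$.

Use the waiting times of Appendix A to obtain estimates $\ell_j$ of $\log(Q(U_j)/P(U_j))$. Choose the number of visits so that, with probability at least $1-\eta$, all errors are at most $t/4$. Abort if this pilot needs more than $\sqrt m$ inputs from either stream. In particular, it always aborts if some $P(U_j)=0$.

Choose $f_0\in\mathcal F^+$ to minimize $\max_j\sup_{U_j}|f_0-\ell_j|$, and put $g=\log w-f_0\in\mathcal G$. Call the pilot *good* if $g\in\mathcal G_t$. When all errors are at most $t/4$, the criterion at $\log w$ is at most $t/2$, so the pilot is good. Thus, for every pair, the probability that the pilot finishes and is not good is at most $\eta$.

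**Step 3: Domination.** Run Figure 1 on fresh inputs. Abort if it reads more than $m^2$ training inputs, or if

$$D:=\sup_{g'\in\mathcal G_t}\Big(\sum_{x\in T}g'(x)-\sum_{x\in S}g'(x)\Big)>\gamma .$$

Condition on $f_0$, and put $Q_0=P_{f_0}$ and $q=dQ/dQ_0\propto e^g$. If there is no abort, then

$$\prod_{x\in T}q(x)\le e^{\lambda}\prod_{x\in S}q(x).$$

Here we may take $\lambda=\gamma$ for a good pilot. For any pilot we may take $\lambda=4L\gamma/t$, because $tg/(4L)\in\mathcal G_t$.

Let $\mathbb E_0$ denote expectation when $T\sim Q_0^m$. Under this law, Lemma 4 with $v=0$ gives $S\sim Q_0^m$ for the run without aborts. Therefore

$$\Pr(\text{no abort},S\in A\mid f_0)=\mathbb E_0\Big[1\{\text{no abort},S\in A\}\prod_{x\in T}q(x)\Big]\le e^\lambda Q^m(A).$$

Averaging over the pilot gives

$$\mu\le(e^\gamma+\eta e^{4L\gamma/t})Q^m\le e^{2\gamma}Q^m$$

for every pair. Add an independent abort with probability $1-e^{-2\gamma}$, and apply Theorem 1 with $\varepsilon=\gamma$. The resulting selector is exact on $\mathcal C(\mathcal F)$.

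**Step 4: Aborts are rare.** Condition on a good pilot, and let $v$ correspond to $g$ as in Step 1. Under $\Lambda_0$, the variables $\gamma_k\|z^{(k)}\|_*$ are independent with laws Gamma$(b_k,1)$. Eq. (4) implies $a_k\le\gamma_k/2$, so

$$\Lambda_0R\le\zeta,\qquad\Lambda_0e^R=\prod_{k\le K}(1-a_k/\gamma_k)^{-b_k}\le e^{2\zeta}.$$

By Eq. (5), $\Lambda_v$ exists and $d\Lambda_v/d\Lambda_0\ge e^{-R-2\zeta}$. Hence the total variation distance satisfies $\mathrm{TV}(\Lambda_0,\Lambda_v)\le3\zeta$.

For $Q'=P_{f_0+g_K}$, we also have $\mathrm{TV}(Q^m,Q'^m)\le Cm^{1-\beta}=o(1)$. The actual run, ignoring aborts, is thus within $3\zeta+o(1)$ in total variation of the run in Lemma 4. It follows that the law of $z_m$ is within $6\zeta+o(1)$ of $\Lambda_0$.

Applying Eqs. (1) and (5) to each $g'\in\mathcal G_t$ gives

$$D\le R(z_0)+R(z_m)+Cm^{1-\beta}.$$

Markov's inequality at level $\gamma/3$ now yields

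$$\Pr(D>\gamma)\le6\zeta/\gamma+6\zeta+o(1)\le\gamma+o(1).$$

Given the past, each training input is accepted with probability at least

$$e^{-2\gamma}\,\frac{Pe^{f_0}}{\max e^{f_0}}\ge\frac{e^{-4\gamma}}{\|w\|_\infty}.$$

The number scanned is therefore stochastically bounded by a sum of $m$ independent geometric variables with this parameter. Collecting the exceptional events, we obtain

$$N_{\rm tr}\le e^{5\gamma}\|w\|_\infty m,\qquad m\le N_{\rm te}\le m+\sqrt m,\tag{6}$$

except with probability at most $5\gamma+o(1)+\Pr(\text{the pilot does not finish})$.

**Step 5: Letting $\gamma$ tend to zero.** The duration of the pilot depends on $P$, so we choose $\gamma$ from data. Take an increasing sequence $m_j$ such that, for $\gamma=1/j$ and $m\ge m_j$, the $o(1)$ term above is at most $1/j$.

First read $M=\lfloor m^{1/4}\rfloor$ inputs from each stream. Let $\widehat j$ be the largest $j\le\log m$ with $m_j\le m$ whose pilot would finish on these inputs, or $1$ if there is none. Then run the exact selector for $\gamma=1/\widehat j$ on fresh inputs. This preserves exactness.

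If $P$ has full support, each fixed pilot needs an almost surely finite number of inputs, so $\widehat j\to\infty$ in probability.

Let $\pi_j$ be the probability that pilot $j$ finishes within $M$ inputs. Finishing only requires enough visits to each ball. Considering $M$ disjoint blocks, a fresh pilot fails to finish within $\sqrt m$ inputs with probability at most $(1-\pi_j)^M$. The chosen pilot therefore fails to finish with probability at most

$$\Pr(\widehat j=1)+\sum_{j\le\log m}\pi_j(1-\pi_j)^M\le\Pr(\widehat j=1)+\frac{\log m}M\to0 .$$

Eq. (6), together with the first assertion of part (b), proves Eq. (2). ∎

### C.3 Proof of Theorem 5(b)

The set $U=\{w>(1-\varepsilon/2)\|w\|_\infty\}$ is open and non-empty. Hence $P(U)>0$ and $Q(U)\ge(1-\varepsilon/2)\|w\|_\infty P(U)$.

An exact output has $mQ(U)+o_p(m)$ entries in $U$. The first $(1-\varepsilon)\|w\|_\infty m$ training inputs contain only $(1-\varepsilon)\|w\|_\infty mP(U)+o_p(m)$ such entries. This proves the first assertion.

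For the second, write $Q=P_f$. By symmetry there is $f'\in\mathcal F$ such that $f'-f$ is non-constant. Full support then gives $v^2:=\mathrm{Var}_Q(f'-f)>0$. Put

$$\widetilde Q=P_{f+(f'-f)/\sqrt m},\qquad n=\lfloor(1-\varepsilon)m\rfloor .$$

Run the selector under $(P,Q)$ and $(P,\widetilde Q)$ with the same training stream and internal randomness, coupling the first $n$ test inputs optimally. Exactness gives

$$\mathrm{TV}(Q^m,\widetilde Q^m)\le\mathrm{TV}(Q^n,\widetilde Q^n)+\Pr\nolimits_{(P,Q)}(N_{\rm te}>n).$$

By the central limit theorem for the log-likelihood ratios, the two distances tend to $2\Phi(v/2)-1$ and $2\Phi(v\sqrt{1-\varepsilon}/2)-1$, where $\Phi$ is the standard normal distribution function. The first limit is strictly larger, which proves the assertion. ∎

## Appendix D. Hölder Classes

We prove Theorem 6.

**Part (a).** Piecewise Taylor polynomials on a regular grid give $\Delta_b=O(b^{-s/d})$. Apply Theorem 5(a).

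**Part (b).** Take a smooth non-negative partition of unity $\{\chi_j\}$ formed from translates of one bump function at scale $\tau\le1$. Each support has volume $O(\tau^d)$, and each point lies in boundedly many supports. For $u\in\mathcal D^m$, put

$$g_u=c_0\tau^s\sum_{j:\ \chi_j(u_i)>0\text{ for some }i}\chi_j .$$

There are finitely many such functions. For a small enough $c_0$, they all belong to $\mathcal F_s$ and take values in $[0,1/2]$. With $Q$ uniform, the pairs $(Q_{g_u},Q)$ therefore lie in $\mathcal C_\rho$. Moreover, for a constant $C_1\ge1$,

$$g_u(u_i)=c_0\tau^s,\qquad Qg_u\le C_1c_0\tau^s\,m\tau^d .$$

Take $\tau^d=1/(4C_1n)$. Lemma 2 then applies with $t=c_0\tau^sm/2$, which gives Eq. (3).

**Part (c).** By Theorem 1, it suffices to treat large $m$. Partition the cube into cells of side $\tau$, where $\tau^s\asymp1/(m\log m)$.

For a cell $I$, let $P_I$ and $Q_I$ be the conditional laws, and let $w_I=dQ_I/dP_I$. Then $|w_I-1|\le1/4$ for large $m$. Set aside the first $m$ test inputs. The remaining inputs that fall in each cell form independent streams from $P_I$ and $Q_I$.

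*Local LSIF.* Let $\varphi$ be a basis of the polynomials of degree at most $p$, orthonormal under the uniform law on $I$. Then $\|\varphi(x)\|^2\le C_0$ on $I$. Put

$$H=P_I(\varphi\varphi^\top),\qquad h=Q_I\varphi .$$

The eigenvalues of $H$ lie in $[\rho^{-2},C_0]$. The population LSIF solution $\bar w=\varphi^\top H^{-1}h$ is the $L^2(P_I)$ projection of $w_I$ onto these polynomials. This projection has norm at most $C_0\rho^2$ in the supremum norm, so Taylor's theorem gives

$$\|\bar w-w_I\|_\infty\le C\tau^s .$$

Starting from $\alpha_0=0$, use fresh inputs $u_k\sim P_I$ and $u_k'\sim Q_I$ to compute

$$\alpha_k=\alpha_{k-1}-C_0^{-1}\big(\varphi(u_k)\varphi(u_k)^\top\alpha_{k-1}-\varphi(u_k')\big).$$

Each update applies a contraction and adds a vector of norm at most $C_0^{-1/2}$. Hence $|\varphi(x)^\top\alpha_K|\le K$ on $I$. By independence,

$$\mathbb E\alpha_K-H^{-1}h=-(\mathrm{Id}-H/C_0)^KH^{-1}h .$$

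For $K=\lceil C\log m\rceil$, the mean of $\varphi(x)^\top\alpha_K$ is therefore within $m^{-2}$ of $\bar w(x)$. In particular, it lies in $[1/2,3/2]$.

Average $K^4$ independent copies and clip the result to $[0,2]$, obtaining $\widehat w(x)$. By Hoeffding's inequality, clipping changes the mean by at most $2Ke^{-K^2/8}$. Thus, uniformly in $x$, in the cell and in the pair,

$$\mathbb E\widehat w(x)=w_I(x)\big(1+O(\tau^s)\big).\tag{7}$$

*Selection.* For each of the $m$ reserved test inputs, find its cell $I$. Read fresh proposals from $P_I$ until one is accepted. Accept $x$ with probability $\widehat w(x)/2$, computing $\widehat w$ from fresh inputs for every proposal.

The selected inputs are i.i.d., and by Eq. (7) their density with respect to $Q$ is at most $1+C\tau^s$. Abort if more than

$$n=m+\lceil\tau^{-d}(\log m)^8\rceil$$

inputs are needed from either original stream. This gives a partial selector with

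$$\mu\le e^{Cm\tau^s}Q^m=e^{o(1)}Q^m\quad\text{on }\mathcal C_\rho .$$

*Cost.* Each proposal is accepted with probability at least $1/4$. With probability tending to one, no selection therefore needs more than $C\log m$ proposals.

Since $s\le d$, we have $mQ(I)\le C$ for every cell. With $r=\lceil\log m\rceil$, the probability that some cell contains $r$ reserved inputs is at most

$$\sum_I\frac{(mQ(I))^r}{r!}\le\frac{mC^{r-1}}{r!}\to0 .$$

Each proposal uses at most $K^5+1$ inputs from each stream of its cell. Hence, with probability tending to one, no cell needs more than $C(\log m)^7$ inputs.

By Chernoff's inequality and a union bound over the polynomially many cells, the budget $n$ supplies every cell with at least $c(\log m)^8$ inputs from each stream, with probability tending to one. The abort probability thus tends to zero uniformly on $\mathcal C_\rho$.

Add the independent abort needed for domination, and apply Theorem 1 with $\varepsilon=1/m$. Since $n\le Cm^{d/s}(\log m)^{8+d/s}$, the proof is complete. ∎

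## References

D. Adil and J. Błasiok. Efficient and provable algorithms for covariate shift. arXiv:2502.15372, 2025.

R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *The Annals of Statistics*, 50(5), 2022.

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In *Conference on Learning Theory*, 2023.

P. J. Burke. The output of a queuing system. *Operations Research*, 4(6):699–704, 1956.

M. Creutz. Microcanonical Monte Carlo simulation. *Physical Review Letters*, 50(19):1411–1414, 1983.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11:1605–1641, 2010.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *Conference on Learning Theory*, 2021.

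I. Gibbs, J. J. Cherian, and E. J. Candès. Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B*, 87, 2025.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *ACM Symposium on Theory of Computing*, 2010.

H. Holzmann and A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

J. Huang, A. Smola, A. Gretton, K. M. Borgwardt, and B. Schölkopf. Correcting sample selection bias by unlabeled data. In *Advances in Neural Information Processing Systems 19*, 2007.

T. Kanamori, S. Hido, and M. Sugiyama. A least-squares approach to direct importance estimation. *Journal of Machine Learning Research*, 10:1391–1445, 2009.

T. Kanamori, T. Suzuki, and M. Sugiyama. Statistical analysis of kernel-based least-squares density-ratio estimation. *Machine Learning*, 86(3):335–367, 2012.

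M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2):213–219, 1994.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56(11):5847–5861, 2010.

N. Thams, S. Saengkyongam, N. Pfister, and J. Peters. Statistical testing under distributional shifts. *Journal of the Royal Statistical Society, Series B*, 85(3), 2023.

R. J. Tibshirani, R. F. Barber, E. J. Candès, and A. Ramdas. Conformal prediction under covariate shift. In *Advances in Neural Information Processing Systems 32*, 2019.

J. von Neumann. Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series*, 12:36–38, 1951.

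B. Zadrozny. Learning and evaluating classifiers under sample selection bias. In *International Conference on Machine Learning*, 2004.
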